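\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vr}[1]{\mathbf{#1}}
\newcommand{\Nx}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Completing a square explains max margin equality reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Same-different tasks offer a rare chance to describe exactly how a neural
network represents an abstract relation. \citet{tong2025} showed that in a
quadratic network maximizing the average margin, the two halves of each hidden
weight vector have equal length and are parallel or antiparallel, according to
the sign of the readout. Their proof computes a limiting matrix entry by entry
and analyzes its Fourier modes. We replace that argument with one identity: the
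expected margin of a unit is one minus the squared mismatch between its two
halves. The resulting proof is elementary and gives the whole theorem. It also
allows input noise, and shows that the finite-sample maximizers converge. The
same paper states a second, informal theorem on lazy networks. We prove a version
of it in a restricted range, and show that it fails for trained networks when the
number of symbols grows in fixed dimension.

\begin{quote}
\small
\textbf{Keywords:} equality reasoning; same-different; max margin; quadratic
network
\end{quote}

\section{Introduction}
A learner that understands a relation can apply it to objects it has never met.
Equality is the simplest test of this ability, and small multi-layer perceptrons
(MLPs) can pass it \citep{geiger2023}. Because the task and the model are both so
simple, one can hope to say exactly which weights do the work, and why.

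\citet{tong2025} identified these weights. Each hidden unit receives two objects,
so its weight vector has two halves. In the \textit{rich} regime, where
representations change during training, the halves become parallel in units that
vote \textit{same} and antiparallel in units that vote \textit{different}. Their
Theorem~1 derives this structure from margin maximization. We take it as the main
theorem of their paper, since it underlies their account of conceptual
representations and is the only theorem stated formally in their main text.

The published proof passes through circulant matrices and sums of roots of unity.
We show that the theorem follows from completing a square.

\paragraph{Contributions}
\begin{itemize}
  \item We give a short, self-contained proof of the max margin theorem at full
  strength. It uses two variance calculations and no eigenvectors.
  \item We show that the same structure is exact for any two or more training
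  symbols, provided all pairs within a class occur equally often.
  \item We explain why the lazy-regime bound of \citet{tong2025} cannot be proved
  as stated, and repair their argument in the range where the number of symbols
  is at most the cube of the dimension.
\end{itemize}
The first contribution is our main one. Its proof is contained in
Appendix~\ref{app:margin} and does not depend on the other two.

\subsection{Related work}
The only earlier proof of the max margin theorem that we know is in Appendix~C.1
of \citet{tong2025}. It begins by optimizing each hidden unit separately, as in
\citet{morwani2024}, and we keep this step. It then finds the limit of a
$2d\times 2d$ matrix in three cases, recognizes the limit as circulant,
diagonalizes it in the complex Fourier basis, sorts the modes by parity, and
computes inner products between halves of modes. Eq~\eqref{eq:idea} below
replaces all of these steps. \citet{tong2026} later applied the average margin
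approach to transitive inference.

Our tools are standard. Passing from uniform convergence of an objective to
convergence of its maximizers is the usual consistency argument for M-estimators
\citep[Section~5.2]{vaart1998}. Bounding a variance by counting overlapping
samples goes back to \citet{hoeffding1948}, and \citet{guan2026} study overlaps of
symbols in much more detail for transformer kernels. Our finite-symbol calculation
resembles the reduction of contrastive losses to a cross-covariance
\citep{nakada2023}.

In the lazy regime, our upper bound uses the construction of \citet{tong2025} with
a different choice of coefficients. Our lower bound uses the known square-root
singularity of the ReLU tangent kernel \citep{bietti2021}. It agrees in spirit with
the power-law learning curves that \citet{paccolat2020} found for other
classification tasks in fixed dimension.

\section{Setup}\label{sec:setup}
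We use the task and model of \citet{tong2025}. Draw $L\ge2$ independent symbols
$\vr{s}_1,\dots,\vr{s}_L\sim\mathcal{N}(\vr{0},\vr{I}/d)$. The training set has $P$
examples $(\vr{x}_n,y_n)$ with $\vr{x}_n\in\R^{2d}$. Half are \textit{same}
examples $(\vr{s}_k;\vr{s}_k)$, labeled $y_n=1$. The rest are \textit{different}
examples $(\vr{s}_k;\vr{s}_l)$ with $k\ne l$, labeled $y_n=0$. Each example picks
its indices uniformly, independently of the other examples and of the symbols. We
allow independent noise $\mathcal{N}(\vr{0},\sigma^2\vr{I}/d)$ to be added to each
$\vr{x}_n$. The original theorem has $\sigma=0$.

The model is an MLP with quadratic activations,
\[
f(\vr{x};\theta)=\frac{1}{\gamma\sqrt d}\sum_{i=1}^m a_i\,(\vr{w}_i\cdot\vr{x})^2,
\qquad \theta=(\vr{w}_1,\dots,\vr{w}_m),
\]
where $\gamma>0$ and the readouts $a_i=\pm1$ are fixed. The original statement asks
for equally many readouts of each sign, which we will not need. The
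\textit{average margin} is
\begin{equation}\label{eq:margin}
\frac1P\sum_{n=1}^P(2y_n-1)\,f(\vr{x}_n;\theta),
\end{equation}
and the \textit{max margin set} $\Delta$ consists of its maximizers under the
constraints $\Nx{\vr{w}_i}=1$. Centering the model at its initialization shifts
Eq~\eqref{eq:margin} by a constant, so it leaves $\Delta$ unchanged.

\subsection{Parallel and antiparallel weights}
Split each weight vector as $\vr{w}_i=(\vr{v}_i^1;\vr{v}_i^2)$ with
$\vr{v}_i^1,\vr{v}_i^2\in\R^d$. We want the halves to have equal length, and to be
parallel when $a_i=1$ and antiparallel when $a_i=-1$. Together these conditions say
that $\vr{v}_i^1=a_i\vr{v}_i^2$. It is therefore enough to control one number, the
\textit{mismatch} $\Nx{\vr{v}_i^1-a_i\vr{v}_i^2}$.

\section{Same-different task analysis}
We first state the max margin theorem and the identity behind it
(Section~\ref{sec:rich}). We then turn to the separate claim about lazy networks
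(Section~\ref{sec:lazy}).

\subsection{Rich regime}\label{sec:rich}
The limit $P,L\to\infty$ can be taken before or after maximizing. The original
proof takes it before. We establish both versions, with the full proof in
Appendix~\ref{app:margin}.

\begin{theorem}[after Tong and Pehlevan]\label{th:margin}
Fix $d,m,\gamma,\sigma$, and let $P,L\to\infty$ at any relative rate.
\begin{enumerate}
  \item The average margin converges in probability, uniformly on the constraint
  set, to a deterministic limit. The maximizers of this limit are exactly the unit
  weights with $\vr{v}_i^1=a_i\vr{v}_i^2$ for all $i$.
  \item In probability, uniformly over $\theta\in\Delta$ and over units $i$,
  \[
  \frac{\vr{v}_i^1\cdot\vr{v}_i^2}{\Nx{\vr{v}_i^1}\,\Nx{\vr{v}_i^2}}\to a_i
  \qquad\text{and}\qquad
  \Nx{\vr{v}_i^1}-\Nx{\vr{v}_i^2}\to0 .
  \]
\end{enumerate}
\end{theorem}

The idea is easiest to see without noise. On a \textit{same} example, both halves
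of a unit read one symbol, so its mean activation is $\Nx{\vr{v}^1+\vr{v}^2}^2/d$.
On a \textit{different} example they read independent symbols, and the mean is
$(\Nx{\vr{v}^1}^2+\Nx{\vr{v}^2}^2)/d$. The margin subtracts the second from the
first, leaving only the cross term. A unit of norm one with readout $a$ thus earns
a fixed positive multiple of
\begin{equation}\label{eq:idea}
2a\,\vr{v}^1\cdot\vr{v}^2=1-\Nx{\vr{v}^1-a\vr{v}^2}^2 ,
\end{equation}
which is largest exactly when the mismatch vanishes.

In simulations of ReLU networks, \citet{tong2025} saw parallel and antiparallel
weights with just two training symbols. The quadratic model has the same property,
as we prove in Appendix~\ref{app:finite}.

\begin{proposition}\label{pr:finite}
Take any $L\ge2$ distinct symbols in $\R^d$, without noise. Suppose the two classes
have equal size, all \textit{same} pairs occur equally often, and all ordered
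\textit{different} pairs occur equally often. Then
$\vr{v}_i^1=a_i\vr{v}_i^2$ for every $\theta\in\Delta$ and every $i$.
\end{proposition}

\subsection{Lazy regime}\label{sec:lazy}
The second theorem of \citet{tong2025} asserts that a trained infinite-width ReLU
network has test error $\mathcal{O}(\exp\{-L/d^2\})$. Their Appendix~D places inputs
on the unit sphere. Accordingly, in this section symbols are independent and uniform
on $\mathbb{S}^{d-1}$ with $d\ge2$, and inputs are $\vr{x}=(\vr{z};\vr{z}')/\sqrt2$
for symbols $\vr{z},\vr{z}'$. The network is described by its tangent kernel
\citep{jacot2018}:
\[
f(\vr{x})=\sum_{n=1}^P b_nK(\vr{x}\cdot\vr{x}_n),\qquad
K(u)=u\Bigl(1-\frac{\arccos u}{\pi}\Bigr)+\frac{\sqrt{1-u^2}}{2\pi}.
\]
It predicts \textit{same} when $f>0$. The test error is measured on fresh symbols,
with the two classes equally likely.

Call the coefficients \textit{sign-consistent} if $(2y_n-1)b_n\ge0$ for all $n$.
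Kernel gradient descent on cross entropy, started from the centered network $f=0$,
always produces such coefficients. Indeed, each step adds to $b_n$ a nonnegative
multiple of $y_n-(1+e^{-f(\vr{x}_n)})^{-1}$, whatever the batch and step size. The
following theorem is proved in Appendix~\ref{app:lazy}.

\begin{theorem}\label{th:lazy}
\leavevmode
\begin{enumerate}
  \item Let $L\ge3$, and fix training indices that include $\lfloor L/3\rfloor$
  examples of each class, no two of which share a symbol. There are sign-consistent
  coefficients with expected test error at most $\exp\{-cL/d^2\}+\exp\{-d/8\}$,
  where $c\in(0,1/8]$ is an absolute constant. For $L\le d^3$, this is at most
  $2\exp\{-cL/d^2\}$.
  \item For each $d\ge2$ there are $c_d,C_d>0$ such that the following holds with
  probability at least $1-C_d/L$ over the training symbols. For every training set
  built from them, all sign-consistent coefficients have test error at least
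  $c_dL^{-44d}$.
\end{enumerate}
\end{theorem}

Part~1 uses the same training design as the original argument and, like that
argument, shows only that good coefficients exist. Its range includes the scaling
$L\propto d^2$ that \citet{tong2025} discuss. Part~2 shows that for fixed $d$, the
error of a trained lazy network decays at best polynomially in $L$. The exponential
bound is therefore false without a restriction on $L$.

\section{Discussion}
Parallel and antiparallel weights have a simple origin. Each object has the same
distribution in both classes, so a quadratic unit gains margin only through the
product of its two halves. At fixed norm, that product is most extreme when the
halves agree up to sign.

Like the original theorem, our result concerns the average margin, quadratic
activations and fixed readouts. It does not show that gradient descent on a ReLU
network reaches these weights. In the lazy regime, we have not determined whether
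training attains the bound in the first part of Theorem~\ref{th:lazy}.

\appendix
\numberwithin{equation}{section}
\section*{\Large Appendix}

\section{Rich regime details}

\subsection{Max margin solution}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{th:margin}]
For $\vr{w}=(\vr{v}^1;\vr{v}^2)$, let
\[
g(\vr{w})=\frac{2d}{P}\sum_{n=1}^P(2y_n-1)(\vr{w}\cdot\vr{x}_n)^2 .
\]
The average margin is a fixed positive multiple of $\sum_i a_i\,g(\vr{w}_i)$, and each
$\vr{w}_i$ is constrained separately. So it suffices to study the maximizers of $a\,g$
on the unit sphere, for $a=\pm1$.

\textit{Mean.} Whatever its indices, an example gives
$\vr{w}\cdot\vr{x}_n=(\vr{v}^1+\vr{v}^2)\cdot\vr{s}$ if it is \textit{same}, and
$\vr{v}^1\cdot\vr{s}+\vr{v}^2\cdot\vr{s}'$ with $\vr{s},\vr{s}'$ independent if it is
\textit{different}. Noise adds equal variance to both. Hence
$\E g(\vr{w})=\Nx{\vr{v}^1+\vr{v}^2}^2-\Nx{\vr{v}^1}^2-\Nx{\vr{v}^2}^2$, and on the unit
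sphere
\begin{equation}\label{eq:square}
a\,\E g(\vr{w})=2a\,\vr{v}^1\cdot\vr{v}^2=1-\Nx{\vr{v}^1-a\vr{v}^2}^2 .
\end{equation}
The maximum is $1$, attained exactly when $\vr{v}^1=a\vr{v}^2$.

\textit{Fluctuation.} Let $\varepsilon=\max_{\Nx{\vr{w}}=1}|g(\vr{w})-\E g(\vr{w})|$. Each
of the $4d^2$ coefficients of the quadratic form $g-\E g$ is an average of $P$ terms,
one per example. Given the indices, these terms are centered, have variance at most some
$C=C(d,\sigma)$, and any two are independent unless their examples share a symbol. Two
distinct examples share a symbol with probability at most $4/L$. Each coefficient
therefore has mean square at most $C(1/P+4/L)$. Since $\varepsilon$ is at most the sum
of the absolute values of the coefficients, $\varepsilon\to0$ in probability. This
proves part~1.

\textit{Comparison.} By Eq~\eqref{eq:square}, every maximizer $\vr{w}$ of $a\,g$
satisfies
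\[
1-\varepsilon\;\le\;a\,g(\vr{w})\;\le\;1-\Nx{\vr{v}^1-a\vr{v}^2}^2+\varepsilon .
\]
Thus $\Nx{\vr{v}^1-a\vr{v}^2}^2\le2\varepsilon$. The lengths of the halves then differ by
at most $\sqrt{2\varepsilon}$, and $2a\,\vr{v}^1\cdot\vr{v}^2\ge1-2\varepsilon$. Once
$\varepsilon<1/2$, neither half vanishes, and $2\Nx{\vr{v}^1}\Nx{\vr{v}^2}\le1$ gives
\[
1-2\varepsilon\;\le\;\frac{a\,\vr{v}^1\cdot\vr{v}^2}{\Nx{\vr{v}^1}\,\Nx{\vr{v}^2}}\;\le\;1 .
\]
The same $\varepsilon$ serves for every unit and every maximizer, which proves part~2.
\end{proof}

The paragraph on the mean replaces the whole matrix and Fourier calculation of the
original proof. The other two supply steps that it leaves implicit: the dependence
between examples that reuse a symbol, and the convergence of the maximizers.

\subsection{Finitely many symbols}\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{pr:finite}]
Put $\alpha_k=\vr{v}^1\cdot\vr{s}_k$ and $\beta_k=\vr{v}^2\cdot\vr{s}_k$. Summing the
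identity
\[
(\alpha_k+\beta_k)^2+(\alpha_l+\beta_l)^2-(\alpha_k+\beta_l)^2-(\alpha_l+\beta_k)^2
=2(\alpha_k-\alpha_l)(\beta_k-\beta_l)
\]
over $k\ne l$ gives
\[
g(\vr{w})=\frac{d}{L(L-1)}\sum_{k\ne l}
\bigl(\vr{v}^1\cdot(\vr{s}_k-\vr{s}_l)\bigr)\bigl(\vr{v}^2\cdot(\vr{s}_k-\vr{s}_l)\bigr).
\]
The maximum $\lambda$ of $a\,g$ on the unit sphere is positive, as we see by taking
$\vr{v}^1=a\vr{v}^2$ along $\vr{s}_1-\vr{s}_2$. Let $\vr{w}$ attain it, and set
$\vr{v}=(\vr{v}^1+a\vr{v}^2)/2$ and $\bar{\vr{w}}=(\vr{v};a\vr{v})$. Applying
$pq\le((p+q)/2)^2$ to each term, and then homogeneity, we find
\[
\lambda=a\,g(\vr{w})\le a\,g(\bar{\vr{w}})\le\lambda\Nx{\bar{\vr{w}}}^2
=\lambda\Bigl(1-\tfrac12\Nx{\vr{v}^1-a\vr{v}^2}^2\Bigr).
\]
Hence $\vr{v}^1=a\vr{v}^2$.
\end{proof}

\section{Lazy regime details}\label{app:lazy}
Write $K(u)=u/2+H(u)$, where
\[
H(u)=\frac{u\arcsin u}{\pi}+\frac{\sqrt{1-u^2}}{2\pi},\qquad
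H'(u)=\frac{\arcsin u}{\pi}+\frac{u}{2\pi\sqrt{1-u^2}} .
\]
The function $H$ is even, with $H(0)=1/(2\pi)$, $H(1)=1/2$, and $H'(u)\ge3u/(2\pi)$ on
$[0,1)$. In particular $|K|\le1$, and any symmetric random variable $u\in[-1,1]$
satisfies
\begin{equation}\label{eq:kmean}
\E K(u)=\E H(u)\in\bigl[\tfrac1{2\pi},\tfrac12\bigr].
\end{equation}
The formula for $H'$ also shows that $K$ is H\"older continuous with exponent $1/2$ on
$[-1,1]$, and that $|K'(u)|+|K''(u)|\le C(1-|u|)^{-3/2}$ for $|u|<1$.

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{th:lazy}, part 1]
Let $N=\lfloor L/3\rfloor$, and let $\vr{x}_j^+$ and $\vr{x}_j^-$, $j\le N$, be the given
\textit{same} and \textit{different} examples. Fix a test input
$\vr{x}=(\vr{z};\vr{z}')/\sqrt2$, and take expectations over the training symbols. Let
$\xi$ be one coordinate of a uniform point on $\mathbb{S}^{d-1}$, so that $\E\xi^2=1/d$.

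By rotation invariance, $\kappa=\E K(\vr{x}\cdot\vr{x}_j^-)$ does not depend on
$\vr{x}$. Also $\vr{x}\cdot\vr{x}_j^+$ is distributed as $r\xi$, where
$r=\sqrt{(1+\vr{z}\cdot\vr{z}')/2}$. Put $h(r)=\E K(r\xi)$ and $\tau=3/(32\pi d)$. If
$\vr{z}\cdot\vr{z}'\le1/2$, the lower bound on $H'$ gives
\[
h(1)-h(r)=\E\bigl[H(\xi)-H(r\xi)\bigr]\ge\frac{3(1-r^2)}{4\pi d}\ge2\tau .
\]
Set $\rho=(h(1)-\tau)/\kappa$, which lies in $(0,\pi]$ by Eq~\eqref{eq:kmean}, and take
\[
f(\vr{x})=\sum_{j=1}^N\bigl[K(\vr{x}\cdot\vr{x}_j^+)-\rho\,K(\vr{x}\cdot\vr{x}_j^-)\bigr].
\]
The summands are independent and lie in $[-B,B]$ with $B=1+\pi$. Their mean is $\tau$ if
$\vr{z}=\vr{z}'$, and at most $-\tau$ if $\vr{z}\cdot\vr{z}'\le1/2$. By the inequality of
\citet{hoeffding1963}, such a sum deviates from its mean by $N\tau$ or more in a given
direction with probability at most $\exp\{-N\tau^2/(2B^2)\}$. This is at most
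$\exp\{-cL/d^2\}$. The remaining \textit{different} test inputs have probability
$\Pr(\xi>1/2)\le\exp\{-d/8\}$, by the spherical cap bound
$\Pr(\xi\ge t)\le\exp\{-dt^2/2\}$ for $0\le t<1$ \citep[Lemma~2.2]{ball1997}.
\end{proof}

The choice of $\rho$ matters. Both $h(1)$ and $\kappa$ tend to $1/(2\pi)$ as $d$ grows.
A fixed ratio above one, such as the value $1.1$ suggested in the original argument,
therefore makes $\E f$ negative on \textit{same} inputs for large $d$.

\subsection{Lower bound}
We show that an accurate classifier must be nearly zero on all \textit{same} inputs, and
that the cusp of $K$ at $u=1$ prevents this.

\begin{proof}[Proof of Theorem~\ref{th:lazy}, part 2]
Here $c,C>0$ depend only on $d$ and may change from line to line. Since $d\ge2$, two
independent symbols satisfy $\Pr(|\vr{s}_k\cdot\vr{s}_l|>1-\delta)\le C\sqrt\delta$. By a
union bound, with probability at least $1-C/L$,
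\begin{equation}\label{eq:sep}
|\vr{s}_k\cdot\vr{s}_l|\le1-L^{-6}\qquad\text{for all }k\ne l .
\end{equation}
Assume this holds. If all coefficients vanish, the error is $1/2$. Otherwise, merge
repeated examples and rescale so that $\sum_n|b_n|=1$. On a \textit{same} input
$(\vr{z};\vr{z})/\sqrt2$, the network outputs
\[
F(\vr{z})=\sum_nb_nK(\vr{z}\cdot\boldsymbol{\mu}_n),
\]
where $\boldsymbol{\mu}_n$ is the midpoint of the two symbols in example $n$. Let
$M=\max|F|\le1$, attained at $\vr{z}_0\in\mathbb{S}^{d-1}$.

\textit{The error is at least $cM^{4d}$.} We may assume $M>0$. By H\"older continuity,
$f$ has the strict sign of $F(\vr{z}_0)$ whenever both test symbols lie within distance
$cM^2$ of $\vr{z}_0$. This cap has measure at least $cM^{2d}$. If the sign is negative,
all \textit{same} inputs from the cap are misclassified. If it is positive, all
\textit{different} inputs with both symbols in the cap are misclassified. The claim
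follows in either case.

\textit{We have $M\ge cL^{-11}$.} Suppose first that the coefficients of \textit{same}
examples sum to at most $1/10$. By sign-consistency and Eq~\eqref{eq:kmean}, the mean of
$F$ over the sphere is then at most $\frac1{20}-\frac9{20\pi}<-0.09$, so $M>0.09$.

Otherwise, the \textit{same} example of some symbol $\vr{s}_k$ has coefficient
$b\ge1/(10L)$. Choose a unit vector $\vr{u}\perp\vr{s}_k$, put
$\vr{z}(t)=\vr{s}_k\cos t+\vr{u}\sin t$, and write
\[
F(\vr{z}(t))=b\,K(\cos t)+R(t).
\]
Every other example contains a symbol other than $\vr{s}_k$. For these examples,
Eq~\eqref{eq:sep} gives $|\vr{z}(t)\cdot\boldsymbol{\mu}_n|\le1-L^{-6}/4$ when
$|t|\le L^{-6}/4$. Hence $|R''|\le CL^9$ on this interval. Meanwhile $K(1)=1$ and
\[
K(\cos t)=\Bigl(1-\frac{|t|}{\pi}\Bigr)\cos t+\frac{|\sin t|}{2\pi}\le1-\frac{|t|}{2\pi}.
\]
For $0<t\le L^{-6}/4$, it follows that
\[
4M\ge2F(\vr{z}(0))-F(\vr{z}(t))-F(\vr{z}(-t))\ge\frac{t}{10\pi L}-CL^9t^2 .
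\]
Taking $t$ to be a small constant times $L^{-10}$ gives $M\ge cL^{-11}$. The two claims
together bound the test error below by $cL^{-44d}$.
\end{proof}

\end{document}
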